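\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ws}{w_\star}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Stale Reads and Signed Steps Take Asynchronous SGD\\ Beyond $1/T^2$ on Smooth Strongly Convex Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous SGD (ASGD) can run on a sample sequence generated before training, without computing a true gradient or keeping a gradient table. On general smooth strongly convex finite sums, the best known squared error for such methods is of order $1/T^2$ after $T$ iterations. We show that stale reads, combined with step-sizes of both signs, give faster rates with no smoothness beyond Lipschitz gradients. First, we give a variant of random reshuffling in which each thread keeps one earlier sample gradient and each epoch is an \emph{exactly unbiased} estimate of a true-gradient step. For $n$ convex components, and thread timing that has bounded overlap and is independent of the samples, its squared error after $K$ epochs is $O(1/(nK^3))$ plus an exponentially small term. Reshuffling attains $1/(nK^2)$. Second, for every integer $p$ there is a delay $\tau_p$, independent of the problem, such that ASGD with any known constant delay $\tau\ge\tau_p$ attains squared error $O(T^{-2p})$ on a deterministic pre-generated sequence. Delay $4$ gives $T^{-4}$ and delay $40$ gives $T^{-6}$, with constants that grow with $n$ and the condition number. Finally, without delay, no choice of samples and signed step-sizes of magnitude at most $1/L$ beats $1/T^2$ in the worst case, where $L$ is the smoothness constant.
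\end{abstract}

\section{Introduction}
Consider the empirical risk minimization problem
\begin{equation}\label{opt}
\min_{w\in\mathbb{R}^d}F(w):=\frac1n\sum_{i=1}^n f_i(w).
\end{equation}
Lock-free ASGD \cite{hogwild} applies updates of the form
\begin{equation}\label{kernel}
w_{t+1}=w_t-\lambda_t\nabla f_{i_t}(\hat w_t),
\end{equation}
where $\hat w_t$ is a possibly stale read of the shared model. On sparse data an update touches only the features of one sample. We ask how fast (\ref{kernel}) can converge when the pairs $(i_t,\lambda_t)$ are generated in advance.

\subsection{Variance Reduction without the True Gradient}
SVRG \cite{svrg} and SAGA \cite{saga} converge linearly on smooth strongly convex sums, and both have lock-free versions with sparse updates \cite{mania,leblond}. They maintain a dense average of gradients, together with a model snapshot or a table.

Wang, Li, Ye and Chen \cite{isasgd} argued for variance reduction that needs no true gradient. Their IS-ASGD leaves the kernel (\ref{kernel}) unchanged and does all its work through pre-generated importance sampling sequences. Importance sampling \cite{needell,zhao} improves the dependence on the smoothness constants, but the squared error remains of order $1/T$.

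\subsection{Sample Orders and the $1/T^2$ Barrier}
Dependent sequences do better. After $K$ epochs, so that $T=nK$, random reshuffling (RR) has squared error $\tilde O(1/(nK^2))$ \cite{nagaraj,mkr}. This is tight for constant step-sizes \cite{rajput20,cha}. For quadratics, or with Lipschitz Hessians, the rate becomes $1/(nK)^2+1/(nK^3)$ \cite{safran,rajput20,rrgeneral}. FlipFlop \cite{rajput22} improves the second term on quadratics. GraB \cite{grab} uses observed gradients to choose the order and reaches $\tilde O(H^2/(nK)^2)$, where $H$ is a herding constant.

Each of these bounds contains a term of order $1/T^2$. Rajput, Lee and Papailiopoulos \cite{rajput22} and Cha, Lee and Yun \cite{cha} proved that no choice of permutations removes it when the step-size is constant. Delay is normally treated as a further cost, to be kept out of the leading term \cite{mania,leblond,arjevani}.

\subsection{Signed ASGD for Faster Convergence}
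We show that delay can remove the $1/T^2$ term, if negative step-sizes are allowed.
\begin{itemize}
\item \textbf{Unbiased reshuffling (Lemma~\ref{epoch}, Theorem~\ref{main1}).} Each sample is evaluated at two consecutive reads, with weights of opposite sign. An epoch then equals a true-gradient step in expectation. For convex components and strongly convex $F$, the noise term improves from $K^{-2}$ to $K^{-3}$. It improves from $K^{-2/3}$ to $K^{-3/4}$ for convex sums, and for non-convex sums of bounded variance. Reads may be inconsistent. We assume bounded overlap, sample-independent timing, and synchronization between epochs.
\item \textbf{Every polynomial rate (Theorem~\ref{main2}).} Suppose the delay is a known constant $\tau\ge(3^{2^{p-1}}-1)/2$. For each target accuracy there is a deterministic sequence attaining the rate $O(T^{-2p})$ on all smooth sums with strongly convex $F$ and given problem parameters. The required delay is independent of $n$, $d$, the condition number and the accuracy.
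\item \textbf{Staleness is necessary (Theorem~\ref{main3}).} On one two-dimensional instance, every delay-free sequence with $|\lambda_t|\le1/L$ has squared error $\Omega(1/T^2)$. Both of our methods obey this step-size bound.
\end{itemize}

Several ingredients have precedents. Same-sample gradient differences at consecutive iterates are the basis of SARAH \cite{sarah}, which sums them in a dense accumulator. Negative steps appear in high-order splitting \cite{suzuki,yoshida}, where the order relies on higher derivatives, and in min-max optimization \cite{shugart}. That asynchrony acts as a form of memory was observed in \cite{mitliagkas}. To our knowledge, the unbiasedness identity and the two upper bounds are new.

Section 2 describes the algorithms. Section 3 contains the statements and proofs. Section 4 compares the rates and discusses their limits, and Section 5 concludes.

\section{Signed Sampling for Asynchronous SGD}
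Norms are Euclidean. We use two conditions.
\begin{itemize}
\item \textbf{$L$-Lipschitz}: $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $i,x,y$. This is assumed throughout.
\item \textbf{$\mu$-Convex}: $F$ is $\mu$-strongly convex, and $\kappa=L/\mu$. This condition, and convexity of the individual $f_i$, are assumed only where stated.
\end{itemize}
Write $\sigma(w)^2=\frac1n\sum_i\|\nabla f_i(w)-\nabla F(w)\|^2$. For a minimizer $\ws$, let $\sigma_\star=\sigma(\ws)$.

\subsection{Unbiased Reshuffling}
There are $m\le n$ threads, and $N=n/m$ is an integer. Before an epoch, thread $a$ receives a list $\pi_a(1),\dots,\pi_a(N)$. The lists partition the dataset and are generated in one of two ways.
\begin{itemize}
\item \textbf{Local shuffling}: the shards are arbitrary and fixed, and each is shuffled uniformly and independently.
\item \textbf{Global shuffling}: a uniform permutation of the dataset is cut into $m$ lists.
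\end{itemize}

RR is biased because the model moves while samples are still waiting. Each move changes the sum of the waiting gradients. The next sample is uniform among the waiting ones, so it gives an unbiased estimate of this change, which can be cancelled at once. If $r_{a,k}$ is the $k$-th read of thread $a$, and $r_{a,0}$ is the model at the start of the epoch, the resulting update is
\begin{equation}\label{update}
u_{a,k}=-\lambda\Big[(N-k+1)\,\nabla f_{\pi_a(k)}(r_{a,k-1})-(N-k)\,\nabla f_{\pi_a(k)}(r_{a,k})\Big].
\end{equation}
This is a pair of updates of the form (\ref{kernel}). We call the method UR-ASGD (Algorithm~\ref{ur}). Since the list is known in advance, a thread reads only the features of its current and next samples. Between steps it keeps one sparse gradient, which for a linear model is one scalar.

\begin{algorithm}[t]
\caption{One epoch of UR-ASGD}\label{ur}
\begin{algorithmic}[1]
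\Procedure{Epoch}{$\eta$}
\State Set $\lambda=\eta/n$ and generate the lists $\pi_1,\dots,\pi_m$
\For{$a=1,\dots,m$ \textbf{in parallel}}
\State $g\gets\nabla f_{\pi_a(1)}(w)$, then wait until all threads have done this
\For{$k=1,\dots,N$}
\State Take a lock-free read $r$ of $w$
\State $w\gets w-\lambda[(N-k+1)g-(N-k)\nabla f_{\pi_a(k)}(r)]$ \Comment{atomic per coordinate}
\State \textbf{if} $k<N$ \textbf{then} $g\gets\nabla f_{\pi_a(k+1)}(r)$
\EndFor
\EndFor
\State Wait for all threads
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Importance Balancing}
Unequal constants $L_i>0$ with mean $\bar L$ are handled by the resampling device of \cite{proxrr}. Replace $f_i$ by $c_i=\lceil L_i/\bar L\rceil$ copies of $f_i/c_i$, and add zero functions until $m$ divides the number $n'$ of components. Then $n'\le3n$, each component is $\bar L$-smooth, their mean is $(n/n')F$, and $\sigma_\star$ does not increase.

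Our convex and strongly convex bounds therefore hold with $\bar L$ in place of $L$, up to constant factors. The smoothness constants in any list sum to at most $3\sum_iL_i/m$. Thus lists of equal length meet the balancing goal of \cite{isasgd} within a factor of three, provided copies of a sample may go to different threads.

\subsection{Sequences of Higher Order}
For the second method we use the constant-delay model \cite{arjevani}, which describes $\tau+1$ threads working in round-robin order:
\begin{equation}\label{fixed}
w_{t+1}=w_t-\lambda_t\nabla f_{i_t}(w_{t-\tau}),\qquad w_t=w_0\ \text{ for }t<0.
\end{equation}
If $\tau\ge n-1$, then (\ref{fixed}) can execute gradient descent. The case of interest is $\tau$ fixed and $n$ arbitrary.

Fix $\lambda>0$, and put $\eta=n\lambda$ and $v_i=-\lambda\nabla f_i$. A \emph{local field} is an expression built from $v_1,\dots,v_n$ by the operations $z-u$ and $z\circ(I+u)$, where $I$ is the identity map. Its \emph{width} is defined by
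\begin{equation}\label{width}
\alpha(v_i)=1,\qquad \alpha(z-u)=\alpha(z)+\alpha(u),\qquad \alpha\big(z\circ(I+u)\big)=\alpha(z)\big(1+2\alpha(u)\big).
\end{equation}
A \emph{move} replaces $w$ by $w+u(w)$ for a local field $u$. Lemma~\ref{simulate} shows that (\ref{fixed}) can perform any move of width at most $\tau$ exactly.

A true-gradient step adds all the $v_i$ at one point. Algorithm~\ref{peel} approximates it by moves. Its list $\mathcal V$ holds the fields that remain to be added. Moving by $u$ changes the value of each field in the list, so the algorithm first compensates for each change. The compensations are smaller moves, and they are compensated in turn, down to depth $p$. The expressions generated depend only on $n$ and $p$, so the recursion can be unrolled before training.

\begin{algorithm}[t]
\caption{One round of order $p$}\label{peel}
\begin{algorithmic}[1]
\Procedure{Round}{$p,\eta$}
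\For{$i=1,\dots,n$}
\State \textsc{Peel}$\big((v_{i+1},\dots,v_n),\,v_i,\,p\big)$
\EndFor
\EndProcedure
\Procedure{Peel}{$\mathcal V=(z_1,\dots,z_M),\,u,\,q$}
\State \textbf{if} $q=0$ \textbf{then return}
\For{$k=1,\dots,M$}
\State $d_k=z_k-z_k\circ(I+u)$
\State $\mathcal V_k=\big(u,\ z_1\circ(I+u),\dots,z_k\circ(I+u),\ z_{k+1},\dots,z_M\big)$
\State \textsc{Peel}$(\mathcal V_k,\,d_k,\,q-1)$
\EndFor
\State $w\gets w+u(w)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis of Signed ASGD}
\subsection{One Epoch under Inconsistent Reads}
As in perturbed iterate analysis \cite{mania,leblond}, diagonal $0/1$ matrices record which coordinates of which updates arrive between two reads:
\begin{equation}\label{reads}
\Delta_{a,k}:=r_{a,k}-r_{a,k-1}=\sum_{(b,j)}J^{a,k}_{b,j}\,u_{b,j},\qquad \sum_{k}J^{a,k}_{b,j}\preceq I.
\end{equation}
The inequality says that a written coordinate becomes visible to a thread at most once. Order the pairs $(a,k)$ by the completion times of their reads. Then $J^{a,k}_{b,j}=0$ unless $(b,j)$ precedes $(a,k)$. We make two assumptions.
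\begin{itemize}
\item \textbf{Independent timing}: given the earlier epochs, this order and the matrices $J$ are independent of the current lists.
\item \textbf{Bounded overlap}: for some $\rho\ge1$, each $\Delta_{a,k}$ involves at most $\rho m$ non-zero matrices.
\end{itemize}
Threads of comparable speed have $\rho=O(1)$. A single thread satisfies both assumptions with $\rho=1$. Set
\[
\eta_0=\frac1{4L\sqrt\rho},\qquad
\chi=\begin{cases}\rho&\text{for local shuffling},\\ 1/m&\text{for global shuffling}.\end{cases}
\]

\begin{lemma}\label{epoch}
Under these assumptions, let an epoch of Algorithm~\ref{ur} take $w$ to $w^+$. Then
\begin{equation}\label{unbiased}
\E\,w^+=w-\eta\nabla F(w).
\end{equation}
If $0<\eta\le\eta_0$, then also
\begin{equation}\label{variance}
\E\|w^+-\E w^+\|^2\le\frac{8\eta^4L^2}{n}\Big(\chi\,\sigma(w)^2+\rho\,\|\nabla F(w)\|^2\Big).
\end{equation}
No convexity is required.
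\end{lemma}

\begin{proof}
Condition on the timing.

\emph{The mean.} Let $H_{a,k}(x)=\sum_{j\ge k}\nabla f_{\pi_a(j)}(x)$, so that $H_{a,N+1}=0$. Define
\[
\delta_{a,k}(i)=\nabla f_i(r_{a,k})-\nabla f_i(r_{a,k-1}),\qquad
\xi_{a,k}=(N-k+1)\,\delta_{a,k}(\pi_a(k))-\sum_{j\ge k}\delta_{a,k}(\pi_a(j)).
\]
Equation (\ref{update}) becomes
\begin{align*}
u_{a,k}&=-\lambda\nabla f_{\pi_a(k)}(r_{a,k})+\lambda(N-k+1)\,\delta_{a,k}(\pi_a(k))\\
&=\lambda\big[H_{a,k+1}(r_{a,k})-H_{a,k}(r_{a,k-1})\big]+\lambda\xi_{a,k}.
\end{align*}
The bracket telescopes in $k$, and $\sum_aH_{a,1}(w)=n\nabla F(w)$. Hence
\begin{equation}\label{identity}
w^+=w-\eta\nabla F(w)+\lambda\sum_{a,k}\xi_{a,k}.
\end{equation}
Reveal the shards as unordered sets, and then reveal the samples in the order of the pairs. Just before $\pi_a(k)$ is revealed, $r_{a,k-1}$ and $r_{a,k}$ are determined, and $\pi_a(k)$ is uniform on the $N-k+1$ unused samples of shard $a$. The $\xi_{a,k}$ are therefore martingale differences. This proves (\ref{unbiased}).

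\emph{The variance.} For an array of random vectors put $\tn{z}^2=\sum_{a,k}\E\|z_{a,k}\|^2$. Martingale differences are orthogonal, and centering does not increase a second moment. So
\begin{equation}\label{vd}
\E\|w^+-\E w^+\|^2=\lambda^2\tn{\xi}^2\le\lambda^2N^2L^2\tn{\Delta}^2.
\end{equation}
Write (\ref{reads}) as $\Delta=\mathcal Ju$. By Cauchy--Schwarz, $\|(\mathcal Jz)_{a,k}\|^2\le\rho m\sum_{b,j}\|J^{a,k}_{b,j}z_{b,j}\|^2$ for any array $z$. Summing over $k$ and then over $a$ gives
\begin{equation}\label{jnorm}
\tn{\mathcal Jz}\le m\sqrt\rho\,\tn{z}.
\end{equation}

Let $e_{a,k}=\nabla f_{\pi_a(k)}(w)-\nabla F(w)$, so that $\tn{e}^2=n\sigma(w)^2$. We claim that
\begin{equation}\label{enorm}
\tn{\mathcal Je}^2\le\chi m^2n\,\sigma(w)^2.
\end{equation}
For local shuffling this follows from (\ref{jnorm}). For global shuffling, fix a coordinate and let $s^2$ be its contribution to $\sigma(w)^2$. In that coordinate, $(\mathcal Je)_{a,k}$ is a sum of a fixed number $n_{a,k}$ of draws without replacement from a centered population of variance $s^2$. Its second moment is at most $n_{a,k}s^2$, and $\sum_kn_{a,k}\le n$. Summing over threads and coordinates gives $mn\sigma(w)^2$, as claimed.

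Now write $u_{a,k}=-\lambda e_{a,k}-\lambda\nabla F(w)+\lambda z_{a,k}$, where, with $i=\pi_a(k)$,
\[
z_{a,k}=\nabla f_i(w)-\nabla f_i(r_{a,k-1})+(N-k)\,\delta_{a,k}(i).
\]
We have $\|z_{a,k}\|\le L\sum_{j<k}\|\Delta_{a,j}\|+(N-k)L\|\Delta_{a,k}\|$. The coefficient matrix of this inequality has row and column sums at most $2NL$, so $\tn{z}\le2NL\tn{\Delta}$. Using (\ref{jnorm}), (\ref{enorm}) and $\lambda mN=\eta$,
\[
\tn{\Delta}\le\lambda m\sqrt n\,\big(\sqrt\chi\,\sigma(w)+\sqrt\rho\,\|\nabla F(w)\|\big)+2\eta L\sqrt\rho\,\tn{\Delta}.
\]
The last coefficient is at most $1/2$, and $\tn{\Delta}$ is finite because there are finitely many lists. Thus $\tn{\Delta}^2\le8\lambda^2m^2n(\chi\sigma(w)^2+\rho\|\nabla F(w)\|^2)$. Substituting in (\ref{vd}) proves (\ref{variance}).
\end{proof}

\subsection{Bounding UR-ASGD}
Let $w^k$ be the model after $k$ epochs.

\begin{theorem}\label{main1}
Run Algorithm~\ref{ur} with independent timing and bounded overlap.

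\noindent(a) Suppose the $f_i$ are convex, $F$ is $\mu$-strongly convex, and $\|w^0-\ws\|\le D$. Put $k_0=16\kappa\sqrt\rho$. Use $\eta=\eta_0$ for $K$ epochs, and then $\eta=4/(\mu(k+k_0))$ for $k=0,\dots,K-1$. Then
\[
\E\|w^{2K}-\ws\|^2\le D^2e^{-K/(4\kappa\sqrt\rho)}+\frac{5120\,\chi\,\kappa^2\sigma_\star^2}{\mu^2\,nK^3}.
\]
(b) Suppose the $f_i$ are convex and $\|w^0-\ws\|\le D$. For a suitable constant $\eta\le\eta_0$,
\[
\frac1K\sum_{k<K}\E\big[F(w^k)-F(\ws)\big]\le\frac{8\sqrt\rho\,LD^2}{K}+8\Big(\frac{\chi\,\sigma_\star^2L^2D^6}{nK^3}\Big)^{1/4}.
\]
(c) Suppose $\sigma(w)\le\sigma$ for all $w$, and $F(w^0)-\inf F\le\Gamma$. For a suitable constant $\eta\le\eta_0$,
\[
\frac1K\sum_{k<K}\E\|\nabla F(w^k)\|^2\le\frac{8\sqrt\rho\,L\Gamma}{K}+6\Big(\frac{\chi\,\sigma^2L^3\Gamma^3}{nK^3}\Big)^{1/4}.
\]
\end{theorem}

\begin{proof}
For (a) and (b), let $g=F(w)-F(\ws)$ and $B=16\chi L^2\sigma_\star^2/n$, and take $\mu=0$ in (b). Smoothness and convexity give the standard inequalities
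\[
\sigma(w)^2\le2\sigma_\star^2+4Lg,\qquad\|\nabla F(w)\|^2\le2Lg,\qquad\langle\nabla F(w),w-\ws\rangle\ge g+\tfrac\mu2\|w-\ws\|^2.
\]
Since $\chi\le\rho$ and $\rho\eta^2L^2\le1/16$, the right side of (\ref{variance}) is at most $B\eta^4+3\eta^2Lg$. By (\ref{unbiased}),
\[
\|\E w^+-\ws\|^2\le(1-\eta\mu)\|w-\ws\|^2-2\eta g+2\eta^2Lg.
\]
Adding the two bounds and using $\eta L\le1/4$,
\begin{equation}\label{rec}
\E\|w^+-\ws\|^2\le(1-\eta\mu)\|w-\ws\|^2-\tfrac\eta2\,g+B\eta^4.
\end{equation}

(a) Let $a_k=\E\|w^{K+k}-\ws\|^2$. Since $\eta_0=4/(\mu k_0)$, the first phase gives
\[
a_0\le D^2e^{-\eta_0\mu K}+64B/(\mu^4k_0^3).
\]
In the second phase, $a_{k+1}\le(1-4/s)a_k+256B/(\mu s)^4$ with $s=k+k_0$. Put $P(s)=(s-1)(s-2)(s-3)(s-4)$. Then $P(s+1)a_{k+1}\le P(s)a_k+256B/\mu^4$. Summing over $k$,
\[
a_K\le\Big(\frac{k_0}{K+k_0}\Big)^4a_0+\frac{256B}{\mu^4K^3}\le D^2e^{-\eta_0\mu K}+\frac{320B}{\mu^4K^3}.
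\]

(b) Summing (\ref{rec}) bounds the left side by $2D^2/(\eta K)+2B\eta^3$. Take $\eta=\min\{\eta_0,(D^2/(BK))^{1/4}\}$.

(c) Put $B'=4\chi L^3\sigma^2/n$. Smoothness and Lemma~\ref{epoch} give
\[
\E F(w^+)\le F(w)-\big(\eta-\tfrac34L\eta^2\big)\|\nabla F(w)\|^2+B'\eta^4\le F(w)-\tfrac\eta2\|\nabla F(w)\|^2+B'\eta^4.
\]
The left side of (c) is thus at most $2\Gamma/(\eta K)+2B'\eta^3$. Take $\eta=\min\{\eta_0,(\Gamma/(B'K))^{1/4}\}$.
\end{proof}

An epoch takes $n/m$ steps per thread. For $\rho=O(1)$ the bounds therefore show linear speedup, on arbitrary shards and without a sparsity assumption. Global shuffling divides the noise term in (a) by a further factor $m$.

\subsection{Bounding the Sequences of Higher Order}
Define $\tau_1=1$ and $\tau_{p+1}=2\tau_p(\tau_p+1)$. Equivalently,
\[
\tau_p=\tfrac12\big(3^{2^{p-1}}-1\big)=1,\ 4,\ 40,\ 3280,\ \dots
\]
We first bound the error of a round, and then realize its moves by the kernel (\ref{fixed}).

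\begin{lemma}\label{round}
A round of order $p$ makes at most $2(n+p)^p$ moves, each of width at most $\tau_p$. Suppose $\theta:=p3^p\eta L\le1/2$, and let $G=\frac1n\sum_i\|\nabla f_i(w)\|$. Then the round takes $w$ to a point $w^+$ with
\[
\big\|w^+-\big(w-\eta\nabla F(w)\big)\big\|\le2\eta\,G\,\theta^p.
\]
\end{lemma}

\begin{proof}
Give depth $0$ to the calls made by \textsc{Round}. Each call of depth less than $p$ makes one move of its own. Calls of depth $p$ do nothing.

\emph{Counting.} A list at depth $j$ has at most $n-1+j$ entries. There are thus at most $n(n+p)^j$ calls at depth $j$, and at most $2(n+p)^p$ moves. If all fields passed to a call have width at most $\alpha$, then by (\ref{width}) those passed to its children have width at most $2\alpha(\alpha+1)$. So fields at depth $j$ have width at most $\tau_{j+1}$.

\emph{An exact error formula.} For a list $\mathcal V$, let $\Phi_{\mathcal V}=I+\sum_{z\in\mathcal V}z$. If a call $\textsc{Peel}(\mathcal V,u,q)$ takes $x$ to $x'$, define its \emph{defect} as
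\[
\Phi_{\mathcal V}(x)+u(x)-\Phi_{\mathcal V}(x').
\]
For $q=0$ the defect is $u(x)$. For $q\ge1$, set $\mathcal V_0=(u,z_1,\dots,z_M)$. By construction,
\[
\Phi_{\mathcal V_0}=\Phi_{\mathcal V}+u,\qquad\Phi_{\mathcal V_{k-1}}=\Phi_{\mathcal V_k}+d_k,\qquad\Phi_{\mathcal V_M}=\Phi_{\mathcal V}\circ(I+u).
\]
Let child $k$ take $x_{k-1}$ to $x_k$, so that $x_0=x$ and $x'=x_M+u(x_M)$. By the middle identity, its defect is $\Phi_{\mathcal V_{k-1}}(x_{k-1})-\Phi_{\mathcal V_k}(x_k)$. These defects telescope, and by the other two identities their sum is the defect of the parent.

In the same way, the defects at depth $0$ telescope to $w+\sum_iv_i(w)-w^+$. Therefore
\begin{equation}\label{leaves}
w-\eta\nabla F(w)-w^+=\sum_{\text{calls $c$ of depth }p}u_c(x_c),
\end{equation}
where $u_c$ is the second argument of call $c$, and $x_c$ is the model when $c$ is made.

\emph{Size of the error.} Since $3^p\lambda L\le1$, induction shows that every field at depth $j\le p$ is $3^j\lambda L$-Lipschitz. Indeed, $I+u$ is then $2$-Lipschitz, so forming $z\circ(I+u)$ or $z-z\circ(I+u)$ multiplies the Lipschitz constant of $z$ by at most three. In particular, $\|d_k(x)\|\le3^p\lambda L\|u(x)\|$ for every $x$.

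Let $\mathcal B$ be the closed ball of radius $G/L$ around $w$, and let $\|u\|_{\mathcal B}=\sup_{x\in\mathcal B}\|u(x)\|$. At depths below $p$ we have $M\le pn$, so $\sum_k\|d_k\|_{\mathcal B}\le\theta\|u\|_{\mathcal B}$. At depth $0$ we have $\sum_i\|v_i\|_{\mathcal B}\le2\eta G$. Hence
\begin{equation}\label{levels}
\sum_{\text{calls $c$ of depth }j}\|u_c\|_{\mathcal B}\le2\eta G\theta^j.
\end{equation}
The sum over all depths is at most $4\eta G\le G/L$. By induction on the moves, the model at the end of every move lies in $\mathcal B$. Equations (\ref{leaves}) and (\ref{levels}) with $j=p$ complete the proof.
\end{proof}

The proof uses no Taylor expansion. Each level gains a factor $\theta$ from the Lipschitz condition alone, which is why higher order needs no higher derivatives.

\begin{lemma}\label{simulate}
Let $u$ be a local field with $\alpha(u)\le\tau$, and suppose the last $\tau+1$ iterates of (\ref{fixed}) equal $w$. There is a sequence of at most $(\alpha(u)+1)\tau$ pairs $(i_t,\lambda_t)$, with $\lambda_t\in\{0,\lambda,-\lambda\}$, after which the last $\tau+1$ iterates equal $w+u(w)$. It depends only on $\tau$, $\lambda$ and the expression $u$.
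\end{lemma}

\begin{proof}
\emph{Expansion into terms.} Define a \emph{term} recursively as an expression $\pm v_i(w+t_1+\dots+t_r)$, where $r\ge0$ and the \emph{arguments} $t_1,\dots,t_r$ are terms. The \emph{length} of a term is one plus twice the total length of its arguments.

Suppose $x$ is $w$ plus terms of total length $c$. We claim that $u(x)$ is a sum of terms of total length $\alpha(u)(1+2c)$. This is immediate for $v_i$, and it is preserved by differences. For $z\circ(I+u)$, the point $x+u(x)$ has total length $c'=c+\alpha(u)(1+2c)$. Then $1+2c'=(1+2\alpha(u))(1+2c)$, in agreement with (\ref{width}). This proves the claim. Taking $c=0$, we see that $u(w)$ is a sum of terms of total length $\alpha(u)\le\tau$. Let $h\le\alpha(u)$ be their largest number of nesting levels.

\emph{Placement.} Divide the coming iterations into blocks $1,\dots,h+1$ of $\tau$ positions each, and call the constant history block $0$. An update in block $\beta$ reads the model as it stood just before the same position of block $\beta-1$.

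Assign the terms of $u(w)$ to disjoint intervals of positions in block $h$, each as long as its term. Then proceed recursively. If a term $\pm v_i(\cdots)$ has an interval in block $\beta$, place the pair $(i,\pm\lambda)$ at its midpoint. In block $\beta-1$, assign its arguments to disjoint intervals filling the left half of that interval, and their negatives to intervals filling the right half. The definition of length makes them fit. All other positions receive step-size zero.

\emph{Correctness.} We show by induction on $\beta\le h$ that every update placed in block $\beta$ adds the value of its term. Terms in block $1$ have no arguments, and they read $w$.

Let $\beta>1$. In every earlier block the updates come in cancelling pairs, so block $\beta-1$ starts at $w$. Consider a term in block $\beta$. The updates of block $\beta-1$ before its midpoint consist of cancelling pairs from earlier intervals, followed by its own arguments. It therefore reads $w+t_1+\dots+t_r$, as required.

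Consequently block $h$ starts at $w$ and adds $u(w)$. Block $h+1$ leaves the model unchanged.
\end{proof}

\begin{theorem}\label{main2}
Let $p\ge1$ and $\tau\ge\tau_p$ be integers, and let $n$, $L\ge\mu>0$ and $R>\epsilon>0$ be given. There is a deterministic sequence $(i_t,\lambda_t)_{t<T}$, depending only on these parameters, with $|\lambda_t|\le1/L$ and
\[
T\le C_p\,\tau\,n^p\,\kappa\,\big(\kappa R/\epsilon\big)^{1/p},
\]
where $C_p$ depends only on $p$, that has the following property. In every dimension, if the $\nabla f_i$ are $L$-Lipschitz, $F$ is $\mu$-strongly convex, $\|w_0-\ws\|\le R$ and $\sigma_\star\le LR$, then (\ref{fixed}) satisfies $\|w_T-\ws\|\le\epsilon$. The $f_i$ need not be convex.
\end{theorem}

\begin{proof}
Use stages $j=1,\dots,\lceil\log_2(R/\epsilon)\rceil$ with targets $\epsilon_j=2^{-j}R$. Stage $j$ runs rounds of order $p$ with
\[
\theta=\frac12\Big(\frac{\epsilon_j}{4\kappa R}\Big)^{1/p},\qquad\eta=\frac{\theta}{p3^pL}.
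\]
Suppose $\|w-\ws\|\le2\epsilon_j\le R$. Then $G\le\sigma_\star+LR\le2LR$, and the error in Lemma~\ref{round} is at most $4\eta LR\theta^p\le\eta\mu\epsilon_j/2$. A true-gradient step with $\eta\le1/L$ contracts the distance to $\ws$ by $1-\eta\mu$. Hence
\[
\|w^+-\ws\|\le(1-\eta\mu)\|w-\ws\|+\eta\mu\epsilon_j/2.
\]
The distance stays at most $2\epsilon_j$, and it is at most $\epsilon_j$ after $\lceil\ln3/(\eta\mu)\rceil$ rounds.

The stage lengths grow geometrically, so the total number of rounds is $O_p(\kappa(\kappa R/\epsilon)^{1/p})$. By Lemmas~\ref{round} and~\ref{simulate}, each round takes at most $2(n+p)^p(\tau_p+1)\tau=O_p(\tau n^p)$ iterations, including those with step-size zero.
\end{proof}

With the other parameters fixed, Theorem~\ref{main2} gives $\|w_T-\ws\|^2=O(T^{-2p})$.

\subsection{A Lower Bound without Delay}
It remains to show that signed step-sizes alone do not give these rates. As in \cite{rajput22}, we track a quantity in which discretization errors all have the same sign. Here the order is unrestricted, and the step-sizes may vary and be negative.

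\begin{theorem}\label{main3}
There is an absolute constant $c>0$ with the following property. For every $n\ge2$ there are $C^\infty$ functions $f_1,\dots,f_n$ on $\mathbb R^2$ with $\frac12I\preceq\nabla^2f_i\preceq4I$ and $\sigma_\star\le1$, and a point $w_0$ with $\|w_0-\ws\|=1$, such that (\ref{fixed}) with $\tau=0$ satisfies
\[
\|w_T-\ws\|\ge c/T
\]
for every $T\ge1$ and every sequence $(i_t,\lambda_t)$ with $|\lambda_t|\le1/4$.
\end{theorem}

\begin{proof}
\emph{The instance.} Write $w=(x,y)$ and set
\[
F=\tfrac12x^2+y^2,\qquad V=y+x^2,\qquad s=xe^{-2y}.
\]
Then $\ws=0$, $\langle\nabla V,\nabla F\rangle=2V$ and $\langle\nabla V,\nabla s\rangle=0$. Let $b$ be a smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$, and put $\psi=s\,b(s)\,b(V)$.

The support of $\psi$ is compact: on it $y\le2$, hence $|x|\le2e^4$, and $y\ge-2-x^2$. The function $\langle\nabla V,\nabla\psi\rangle=s\,b(s)\,b'(V)\|\nabla V\|^2$ is bounded and vanishes where $|V|\le1$. Its absolute value is therefore at most a constant times $|V|$.

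Let $f_i=F+\gamma_i\psi$, where $\sum_i\gamma_i=0$ and $\gamma/2\le|\gamma_i|\le\gamma$. Such coefficients exist for every $n\ge2$. For a small absolute constant $\gamma>0$, the bounds on the Hessians and on $\sigma_\star$ hold, and $|\langle\nabla V,\nabla f_i\rangle|\le3|V|$ everywhere.

Start at $w_0=(0,1)$, and write $V_t=V(w_t)$ and $\delta_t=|x_{t+1}-x_t|$. Expanding the quadratic $V$ shows, by induction, that $V_t\ge0$ and
\begin{equation}\label{v1}
V_{t+1}\ge(1-3|\lambda_t|)V_t+\delta_t^2\ge V_t/4+\delta_t^2.
\end{equation}

\emph{Near the optimum.} Let $A=12/\gamma$. Since $\partial_xf_i(0)=\gamma_i$, there is an absolute constant $0<r\le\min\{1/2,2/A^2\}$ such that $|\partial_xf_i|\ge\gamma/4$ on $U=\{|x|\le r,\ 0\le V\le r\}$. For $w_t\in U$ we have $|\lambda_t|\le4\delta_t/\gamma$, so
\begin{equation}\label{v2}
V_{t+1}\ge V_t-AV_t\delta_t+\delta_t^2\ge V_t-A^2V_t^2/4.
\end{equation}
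We may assume $\|w_T\|<r/2$, which implies $w_T\in U$. Let $t_0\ge1$ be minimal with $w_{t_0},\dots,w_T\in U$, and let $v=\max_{t_0\le t\le T}V_t$.

If $V_{t_0-1}>r$ or $\delta_{t_0-1}\ge r/4$, then (\ref{v1}) gives $v\ge r^2/16$. Otherwise $|x_{t_0}|\ge3r/4$, so $\ell:=\sum_{t_0\le t<T}\delta_t\ge r/4$. Summing the first inequality of (\ref{v2}) then gives $v\ge-Av\ell+\ell^2/T$, that is, $v\ge\ell^2/((1+A\ell)T)$. In both cases $v\ge c_1/T$ for an absolute $c_1>0$.

The second inequality of (\ref{v2}) gives $1/V_{t+1}\le1/V_t+A^2/2$ on $U$. Applying it from the time at which $v$ is attained yields $1/V_T\le T/c_1+A^2T/2$. Since $V_T\le2\|w_T\|$, the theorem follows.
\end{proof}

The instance does not depend on the sequence or on $T$. The bound therefore covers adaptive importance sampling, and any other rule that chooses samples and such step-sizes with full knowledge of the problem. On the same instance, Theorem~\ref{main2} gives squared error $O(T^{-4})$ with delay $4$, for each fixed $n$.

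\section{Comparison and Discussion}
Table~\ref{rates} compares the noise terms of Theorem~\ref{main1} with those of RR. In the strongly convex case the gain on one thread is a factor of order $K/\kappa$, at the cost of two gradient evaluations per sample. The bound has no $1/(nK)^2$ term, which constant-step RR retains even on quadratics \cite{safran}.

\begin{table}[h]
\centering
\caption{Noise terms after $K$ epochs on one thread, omitting constants and logarithms.}\label{rates}
\begin{tabular}{lll}
\toprule
Setting and error measure & RR \cite{mkr} & UR-ASGD\\
\midrule
Strongly convex, squared distance & $\kappa\sigma_\star^2/(\mu^2nK^2)$ & $\kappa^2\sigma_\star^2/(\mu^2nK^3)$\\
Convex, objective gap & $(\sigma_\star^2LD^4/(nK^2))^{1/3}$ & $(\sigma_\star^2L^2D^6/(nK^3))^{1/4}$\\
Non-convex, squared gradient & $(\sigma^2L^2\Gamma^2/(nK^2))^{1/3}$ & $(\sigma^2L^3\Gamma^3/(nK^3))^{1/4}$\\
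\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Timing.} Theorem~\ref{main1} tolerates unknown delays within the overlap bound. It does not cover delays that depend on the samples. Theorem~\ref{main2} needs a known constant delay and exact arithmetic. An upper bound on the delay could not suffice there, since all delays might be zero and Theorem~\ref{main3} would apply.

\smallskip
\noindent\textbf{Cost.} Because of the factor $n^p$, Theorem~\ref{main2} describes what the ASGD kernel can achieve in principle. UR-ASGD is the method suited to large datasets. We report no experiments and make no claim about wall-clock time.

\smallskip
\noindent\textbf{When dense memory is available.} Sparse SVRG and SAGA \cite{mania,leblond} converge linearly and remain asymptotically faster. Our results concern methods whose only memory, beyond the model and the pre-generated sequence, is a bounded number of recent sample gradients per thread.

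\section{Conclusion}
A pre-generated sequence can reduce the error of ASGD on smooth strongly convex sums well below $1/T^2$ without a true gradient. One earlier read makes an epoch of reshuffling exactly unbiased and gives the rate $1/(nK^3)$. A large enough constant delay, independent of the dataset, gives any prescribed polynomial rate. Without delay, step-sizes of magnitude at most $1/L$ cannot beat $1/T^2$. We have not determined the best exponent for a given delay, or whether a fixed delay permits a superpolynomial rate for all $n$.

\end{document}
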